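\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem,amsmath,amssymb,amsthm,geometry,microtype,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diver}{div}
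\DeclareMathOperator{\Var}{Var}

\title{Non-Semimartingale Equilibria and $4/3$-Variation in Stochastic
Differential Variational Inequalities with an Application to Hertz Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic thermoelastic contact model of Song, Zhang and Huang, the
displacement is obtained as a predictable square-integrable process. We study
how far this regularity can be improved when the contact is frictionless, the
foundation is rigid, and the temperature is an It\^o process. The displacement
is not a semimartingale in the energy space if the temperature spends positive
time in a region where the equilibrium energy is $C^3$ and has a nonzero third
derivative in a direction of the noise. For a single temperature mode, the
displacement minus any continuous local martingale has infinite $p$-variation
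for every $p<4/3$, once the mode accumulates quadratic variation at levels
where the incremental compliance has a nonzero derivative. This exponent is
sharp: we compute the exact $4/3$-variation when the contact zone grows with
the load, the compliance is $C^1$, and the mode has continuous nondegenerate
coefficients. As an application, we construct a plane Hertz-type problem with
constant material coefficients and a smooth gap. For spatially smooth noise
with continuous coefficients that excites one given mode, its variation
threshold is exactly $4/3$ up to a positive stopping time.
\end{abstract}

\noindent\textbf{Keywords:} stochastic differential variational inequality;
Signorini problem; polyhedric set; semimartingale; $p$-variation; local time.
\\

\noindent\textbf{Mathematics Subject Classification (2020):} 49J40, 60G17,
60H15, 60J55, 74M15.

\section{Introduction}

In a differential variational inequality, an evolution equation is coupled
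with a constrained equilibrium problem whose data depend on the evolving state
\cite{PS}. Zhang et al.\ \cite{ZGHL} allowed the state to be driven by noise.
Song, Zhang and Huang \cite{SZH} recently carried the theory to Hilbert spaces
and to variational--hemivariational equilibria, and applied it to a randomly
heated elastic body in contact with a foundation. Without friction and normal
compliance, and with a constant mechanical load $\lambda$, their model for the
temperature $x$ and the displacement $u$ reads
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
&dx_t=[\kappa\Delta x_t+f(t,x_t,u_t)]\,dt+g(t,x_t,u_t)\,dW_t,\\
&u_t\in K=\{v\in V:\ v_\nu\leq g_c\text{ on }\Gamma_C\},\\
&\int_D\mathbb C\varepsilon(u_t):\varepsilon(v-u_t)\,dz
 \geq\int_D\alpha_Tx_t\diver(v-u_t)\,dz+\pair{\lambda}{v-u_t},
 \qquad\forall v\in K.
\end{aligned}
\right.
\end{equation}
Here $V$ is the energy space, $g_c$ is the gap, and $f$ and $g$ are affine in
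$(x,u)$.

Theorem~5.1 of \cite{SZH} produces $u$ as a predictable square-integrable
process, and Remark~4.11 there ties its path continuity to the regularity of
the data. More than continuity is needed to refine the model. For instance,
the exact frictional power is left out in \cite[Section~5.1]{SZH} partly
because it involves a velocity. Any term containing the rate of displacement
requires a meaning for $du$. The natural improvement of the existence theorem
would therefore say that $u$ is a $V$-valued semimartingale when the data are
smooth. We show that this is false already for \eqref{eq:system}, and we
identify a substitute.

Some known facts point towards a positive answer. A function of a real
Brownian motion is a semimartingale exactly when it is locally a difference of
convex functions \cite{CJPS}. After discretization with finitely many linear
constraints, the map $x\mapsto u$ is piecewise affine and hence preserves
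semimartingales. For scalar obstacle problems the solution is even pointwise
convex in the load, a property from which Christof and Wachsmuth \cite{CW}
derive Newton differentiability. On the other hand, Serfaty and Serra
\cite{SS} computed the second parameter derivative of the solution of the
classical obstacle problem with a regular free boundary. It contains a
double-layer potential on the free boundary, which suggests that the It\^o
correction does not lie in the energy space. Their analysis is deterministic
and uses the comparison principle and smoothness of the free boundary. Neither
is available for \eqref{eq:system} in general.

The exponent $4/3$ has a probabilistic precedent. Rogers and Walsh \cite{RW}
computed the exact $4/3$-variation of a real process built from the time that
Brownian motion has spent below its current position; see also Hu, Nualart and
Song \cite{HNS}. Our Lemma~\ref{lem:local} is a simpler relative of their
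theorem, with the same scaling and the same Brownian constant. We know of no
earlier result on the semimartingale property or the variation exponent of
equilibria such as $u$ in the energy norm.

Our approach uses only the first-order sensitivity theory of Mignot \cite{Mi}
and Haraux \cite{Ha}. Along a line of loads, let $U(a)$ be the displacement
and let $c(a)$ be the slope of the scalar load--displacement curve. We show
that, on every interval $I=[a_1,a_2]$,
\begin{equation}\label{eq:key}
 \Bigl|\int_I(2a-a_1-a_2)\,c(a)\,da\Bigr|
 \leq\abs I\int_I\norm{U'(a)-U'_I}^2\,da,
\end{equation}
where $U'_I$ is the mean of $U'$ over $I$. If $c'\neq0$, the left-hand side
has order $\abs I^3$, so $U'$ oscillates on $I$ by at least a multiple of
$\abs I^{1/2}$. Curvature of the scalar response thus forces roughness of the
vector response, whatever the shape of the contact set. An embedded random
walk converts this into a lower bound for the variation of the paths.

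Our results, in which the state is always an It\^o process, are the following.
\begin{enumerate}[label=(\roman*)]
\item For noise of any dimension, if $u$ is a semimartingale, then the third
derivative of the equilibrium energy vanishes in the directions of the noise
at almost every time spent in an open set where that energy is $C^3$
(Theorem~\ref{thm:general}).
\item For a scalar state $y$, the process $u$ minus any continuous local
martingale has infinite $p$-variation for every $p<4/3$, on the event that $y$
accumulates quadratic variation in $\{c'\neq0\}$. For nondegenerate $y$, the
semimartingale property forces $c$ to be a pure jump function near every level
at which $y$ can accumulate local time (Theorem~\ref{thm:lower}).
\item For advancing contact, $c\in C^1$, and $y$ with continuous nondegenerate
coefficients, the remainder has $4/3$-variation equal to a universal multiple
of $\int\abs{c'(y)}^{2/3}d[y]$ (Theorem~\ref{thm:exact}).
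\item In a Hertz-type instance of \eqref{eq:system} with smooth data, the
threshold is exactly $4/3$ up to a positive stopping time. The noise may have
any dimension, provided that it is smooth in space, has continuous
coefficients, and excites one given mode (Theorem~\ref{thm:hertz}).
\end{enumerate}

Section~\ref{sec:prelim} prepares the tools on local times and projections,
and Section~\ref{sec:model} fixes the assumptions. The abstract results are
proved in Section~\ref{sec:main}. Section~\ref{sec:hertz} contains the
application, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

All Hilbert spaces are real and separable. The filtration $(\F_t)_{t\geq0}$
satisfies the usual conditions, $W$ is a $Q$-Wiener process, and $T>0$ is
fixed. Diffusion coefficients are Hilbert--Schmidt operators on the
reproducing space of $W$ and carry the Hilbert--Schmidt norm \cite{DZ}. The
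letters $C$ and $c_1$ denote positive constants that may change from line to
line. For a path $R$, an interval $J$ and $p\geq1$, put
\[
 \Var_p(R;J)=\sup\Bigl\{\sum_i\norm{R_{t_{i+1}}-R_{t_i}}^p:\
 t_0<\dots<t_j\text{ in }J\Bigr\}.
\]

\subsection{Semimartingales and local times}

A \emph{decomposition} of a continuous adapted Hilbert-valued process $u$ is
an identity $u=M+R$ in which $M$ is a continuous local martingale. The process
is a \emph{semimartingale} if $\Var_1(R;[0,T])<\infty$ almost surely for some
decomposition. For semimartingales $u$ and $n$ with martingale parts $M$ and
$M'$, the sums $\sum_i\pair{u_{t_{i+1}}-u_{t_i}}{n_{t_{i+1}}-n_{t_i}}$ converge
in probability to the scalar bracket $[M,M']$ as the mesh tends to zero, and
integration by parts holds with this bracket \cite{Me}. Almost surely, a
continuous local martingale is constant on every interval where it has finite
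$p$-variation for some $p<2$, because its bracket is constant there.

A continuous real semimartingale $y$ has local times $L_t^a$. We use the
occupation formula and the It\^o--Tanaka formula \cite[Chapter~VI]{RY}:
\[
 \int_0^t\phi(y)\,d[y]=\int\phi(a)L^a_t\,da,\qquad
 F(y_t)=F(y_0)+\int_0^tF'_-(y)\,dy+\frac12\int L^a_t\,F''(da),
\]
where $\phi\geq0$ is Borel and $F$ is a difference of convex functions. Let
$\gamma_*=\E(\int(L_1^a)^2da)^{2/3}>0$, computed for standard Brownian motion.

\begin{lemma}\label{lem:local}
Let $dy=b\,dt+\sigma\,d\beta$, where $\beta$ is a real Brownian motion and
$b,\sigma$ are continuous and adapted. Then $t\mapsto L_t\in L^2(\R)$ is
almost surely H\"older continuous of every order below $3/4$. If $w\geq0$ is
bounded and uniformly continuous, then, as $h\downarrow0$,
\[
 \sum_{(j+1)h\leq t}\Bigl(\int(L^a_{(j+1)h}-L^a_{jh})^2w(a)\,da\Bigr)^{2/3}
 \longrightarrow\gamma_*\int_0^tw(y_s)^{2/3}\sigma_s^2\,ds
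\]
in probability, uniformly in $t\leq T$.
\end{lemma}

\begin{proof}
By truncation we may assume that $b$ and $\sigma$ are bounded. For an It\^o
process $Y$ on $[0,1]$ with $Y_0=0$, let $\mathsf L(Y)\in L^2(\R)$ be its local
time at time one. Put $\chi(z)=1_{(-\infty,z)}-1_{(-\infty,0)}$, so that
$\norm{\chi(z)-\chi(z')}_{L^2}=\abs{z-z'}^{1/2}$. Tanaka's formula and the
stochastic Fubini theorem give the $L^2(\R)$-valued identity
\[
 \tfrac12\mathsf L(Y)=\int_0^{Y_1}\chi(z)\,dz-\int_0^1\chi(Y_s)\,dY_s .
\]
Consider processes with uniformly bounded coefficients. By the
Burkholder--Davis--Gundy inequality, all moments of $\norm{\mathsf L(Y)}$ are
bounded. Moreover, all moments of $\norm{\mathsf L(Y)-\mathsf L(\widetilde Y)}$
tend to zero if $Y$ and $\widetilde Y$ have the same driving motion and the
differences of their coefficients tend to zero in measure.

Take $Y_s=h^{-1/2}(y_{t+hs}-y_t)$,
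$\widetilde\beta_s=h^{-1/2}(\beta_{t+hs}-\beta_t)$ and
$\widetilde Y=\sigma_t\widetilde\beta$. Since
$L^a_{t+h}-L^a_t=\sqrt h\,\mathsf L(Y)((a-y_t)/\sqrt h)$, we have
$\norm{L_{t+h}-L_t}=h^{3/4}\norm{\mathsf L(Y)}$. Kolmogorov's criterion gives
the first assertion. Next, $L_{t+h}-L_t$ is supported in $y([t,t+h])$, and
$\norm{\mathsf L(\widetilde Y)}^2=\abs{\sigma_t}^3\norm{\mathsf L(\widetilde\beta)}^2$.
Consequently,
\[
 \frac1h\Bigl(\int(L^a_{t+h}-L^a_t)^2w(a)\,da\Bigr)^{2/3}
 -w(y_t)^{2/3}\sigma_t^2\norm{\mathsf L(\widetilde\beta)}^{4/3}\longrightarrow0
 \quad\text{in }L^1(\Omega),
\]
uniformly in $t$. The variable $\norm{\mathsf L(\widetilde\beta)}^{4/3}$ is
independent of $\F_t$ and has mean $\gamma_*$. In the sum over $t=jh$,
replacing it by $\gamma_*$ produces a martingale error of variance $O(h)$.
What remains is a Riemann sum for the stated limit.
\end{proof}

\subsection{Projections onto polyhedric sets}

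Let $K$ be a nonempty closed convex subset of a Hilbert space $V$. Let $P$ be
the metric projection onto $K$ and put $N=\mathrm{Id}-P$. Both maps are
$1$-Lipschitz, and $P$ is the gradient of
$e(\ell)=\frac12\norm\ell^2-\frac12\norm{N\ell}^2$. Define
\[
 k(\ell,\ell')=\pair{N\ell}{P\ell-P\ell'}\geq0,\qquad
 \rho(\ell,\ell')=k(\ell,\ell')+k(\ell',\ell)=\pair{P\ell'-P\ell}{N\ell'-N\ell}.
\]

\begin{lemma}\label{lem:trap}
For all $\ell,\ell'\in V$,
\begin{equation}\label{eq:trap}
 \pair{P\ell+P\ell'}{\ell'-\ell}-2\bigl(e(\ell')-e(\ell)\bigr)
 =k(\ell,\ell')-k(\ell',\ell).
\end{equation}
In particular, the absolute value of the left-hand side is at most
$\rho(\ell,\ell')$.
\end{lemma}

\begin{proof}
Write $\ell=u+n$ and $\ell'=u'+n'$ with $u=P\ell$ and $u'=P\ell'$. Since
$2e(\ell)=\norm u^2+2\pair nu$, the left-hand side equals
$\pair{u+u'}{n'-n}-2\pair{n'}{u'}+2\pair nu=\pair{n+n'}{u-u'}$.
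\end{proof}

For $\ell\in V$, let $\mathcal R_\ell=\bigcup_{t>0}t(K-P\ell)$ be the radial
cone and $\mathcal C_\ell=\overline{\mathcal R_\ell}\cap(N\ell)^\perp$ the
critical cone. The set $K$ is \emph{polyhedric} if
$\mathcal R_\ell\cap(N\ell)^\perp$ is dense in $\mathcal C_\ell$ for every
$\ell$.

\begin{theorem}[Mignot \cite{Mi}, Haraux \cite{Ha}]\label{thm:MH}
If $K$ is polyhedric and $\ell,\xi\in V$, then
$r^{-1}(P(\ell+r\xi)-P\ell)$ converges in norm, as $r\downarrow0$, to the
projection of $\xi$ onto $\mathcal C_\ell$.
\end{theorem}

The projection $v$ of $\xi$ onto a closed convex cone satisfies
$\pair v{\xi-v}=0$. For polyhedric $K$ we therefore have
\begin{equation}\label{eq:orth}
 \rho(\ell,\ell+r\xi)=o(r^2)\qquad(r\downarrow0).
\end{equation}

\section{The equilibrium process and standing assumptions}\label{sec:model}

\begin{assumption}\label{ass:K}
$V$ and $X$ are Hilbert spaces, $K\subset V$ is polyhedric,
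$\Lambda\in\mathcal L(X,V)$, and $\lambda\in V$. The equilibrium map and the
equilibrium energy are
\[
 U(x)=P(\Lambda x+\lambda),\qquad \En(x)=e(\Lambda x+\lambda).
\]
\end{assumption}

\begin{assumption}\label{ass:x}
The state is an It\^o process in $X$ with a deterministic initial value:
$x_t=x_0+\int_0^tb\,ds+\int_0^t\sigma\,dW$, where $b,\sigma$ are predictable
and $\int_0^T(\norm b+\norm\sigma^2)\,ds<\infty$ almost surely. We put
$u_t=U(x_t)$.
\end{assumption}

The coefficients may depend on $(x,u)$ in any predictable way, so feedback
through both the drift and the noise is covered. A random It\^o load can be
included by enlarging $X$.

For \eqref{eq:system}, the setting of \cite{SZH} is as follows. The domain
$D\subset\R^d$, $d\in\{2,3\}$, is bounded and Lipschitz, $V$ consists of the
$H^1$ fields vanishing on a boundary part $\Gamma_D$ of positive measure, and
$g_c\in L^2(\Gamma_C)$ is nonnegative. The tensor $\mathbb C$ is measurable,
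bounded, symmetric and uniformly positive definite, and
$\alpha_T\in L^\infty(D)$. We set
\[
 \pair uv=\int_D\mathbb C\varepsilon(u):\varepsilon(v)\,dz,\qquad
 \pair{\Lambda x}v=\int_D\alpha_Tx\diver v\,dz,
\]
and let $X$ be any Hilbert space continuously embedded in $L^2(D)$. The
inequality in \eqref{eq:system} then says that $u_t=U(x_t)$. As $U$ is a
deterministic Lipschitz map, the system has a unique mild solution by the
classical theory \cite{DZ}. The next fact is standard, and we include its
short proof.

\begin{proposition}\label{prop:poly}
If the outward normal $\nu$ agrees on $\Gamma_C$ with a Lipschitz field
$\bar\nu$ on $\overline D$, then the set $K$ in \eqref{eq:system} is
polyhedric.
\end{proposition}

\begin{proof}
The map $v\mapsto v^\sharp=(v\cdot\bar\nu)^+\bar\nu$ is continuous on $V$, and
$v^\sharp$ has normal trace $v_\nu^+$ on $\Gamma_C$. A field $v$ belongs to
$\mathcal R_\ell$ exactly when $v_\nu\leq t(g_c-(P\ell)_\nu)$ for some $t>0$.
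Let $v\in\mathcal C_\ell$ and choose $v_j\in\mathcal R_\ell$ with $v_j\to v$.
Then $\pm v_j^\sharp\in\mathcal R_\ell$. Since $\pair{N\ell}{\cdot}\leq0$ on
$\mathcal R_\ell$, the fields $v_j^\sharp$, and hence $v^\sharp$, are
orthogonal to $N\ell$. The fields $v-v^\sharp+v_j^\sharp$ have normal trace at
most $(v_j)_\nu^+$. They thus lie in $\mathcal R_\ell\cap(N\ell)^\perp$, and
they converge to $v$.
\end{proof}

\begin{example}[a bed of independent springs]
Let $V=L^2(0,1)$, $K=\{v:v(z)\leq z\text{ a.e.}\}$, $X=\R$, $\Lambda a\equiv a$
and $\lambda=0$. The preceding proof, with $v^\sharp=v^+$, shows that $K$ is
polyhedric. Here $U(a)(z)=\min\{a,z\}$ and $\En''(a)=1-a$ on $(0,1)$. If the
state is a Brownian motion, Tanaka's formula gives a decomposition with
$R_t(z)=-\frac12L^z_t$. Each $R_t(z)$ is monotone in $t$, but different
springs move at different times. By Lemma~\ref{lem:local}, $R$ has positive
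$4/3$-variation in $V$ while the state is in $(0,1)$.
\end{example}

\section{Path regularity of the equilibrium process}\label{sec:main}

Assumptions~\ref{ass:K} and~\ref{ass:x} are in force throughout this section.
We first treat arbitrary noise, and then obtain the sharp exponent for a
scalar state.

\subsection{An obstruction to the semimartingale property}

\begin{theorem}\label{thm:general}
Suppose that $\En$ is $C^3$ on an open set $O\subset X$ and that $u$ is a
semimartingale. Then, for $dt\otimes\Pp$-almost every $(t,\omega)$ with
$x_t\in O$,
\[
 D^3\En(x_t)[\zeta,\zeta,\zeta]=0
 \quad\text{for every $\zeta$ in the range of $\sigma_t$.}
\]
\end{theorem}

\begin{proof}
By stopping we may assume that $\int_0^T(\norm b+\norm\sigma^2)\,ds$ is
bounded. Set $b=\sigma=0$ after $T$. Put $\ell=\Lambda x+\lambda$ and
$n=\ell-u$, and write $u=M+R$ and $n=M'+R'$ with $R,R'$ of finite variation.

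Let $\zeta_{t,h}=h^{-1/2}\int_t^{t+h}\sigma_t\,dW_s$. Given $\F_t$, this is a
centered Gaussian vector with covariance $\sigma_t\sigma_t^*$. Hence the law
of $(x_t,\zeta_{t,h})$ does not depend on $h$. Furthermore,
\begin{equation}\label{eq:freeze}
 \E\int_0^T\norm{h^{-1/2}(x_{t+h}-x_t)-\zeta_{t,h}}^2dt\longrightarrow0 .
\end{equation}
Indeed, the drift contributes at most $C\,\E\sup_t\int_t^{t+h}\norm b\,ds$,
and the stochastic integral is handled by the It\^o isometry and the
continuity of translations in $L^2$.

\emph{Step 1: $[M,M']=0$.} Since $P$ and $N$ are $1$-Lipschitz,
\[
 \abs{\rho(\ell,\ell+\xi)-\rho(\ell,\ell+\xi')}
 \leq\norm{\xi-\xi'}(\norm\xi+\norm{\xi'}).
\]
Together with \eqref{eq:freeze}, \eqref{eq:orth} and dominated convergence,
this gives $h^{-1}\E\int_0^T\rho(\ell_t,\ell_{t+h})\,dt\to0$. There are
therefore offsets $s_h\in[0,h)$ such that
$\E\sum_{j\geq0}\rho(\ell_{s_h+jh},\ell_{s_h+(j+1)h})\to0$. The terms are
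nonnegative, and the partial sums approximate $[M,M']$. Thus $[M,M']=0$, and
\[
 [M]+[M']=[\ell]=\int\norm{\Lambda\sigma}^2ds .
\]

\emph{Step 2: for almost every $t$, $h^{-3/2}\rho(\ell_t,\ell_{t+h})\to0$ in
probability.} By Lebesgue's differentiation theorem and Fubini's theorem, for
almost every $t\in(0,T)$ the following statements hold almost surely. The
derivatives $\dot R_t$ and $\dot R'_t$ exist. The paths
$s\mapsto R_s-s\dot R_t$ and $s\mapsto R'_s-s\dot R'_t$ have variation $o(h)$
on $[t,t+h]$. Finally,
$[\ell]_{t+h}-[\ell]_t=h\norm{\Lambda\sigma_t}^2+o(h)$. Fix such a $t$. Being
also left derivatives, $\dot R_t$ and $\dot R'_t$ are $\F_t$-measurable.

For $m\geq1$ and $\epsilon,h\in(0,1)$, put
$\Omega_m=\{\norm{\dot R_t}+\norm{\dot R'_t}+\norm{\Lambda\sigma_t}^2<m\}$.
Outside $\Omega_m$ let $\tau=t$. On $\Omega_m$ let $\tau$ be the first
$s\geq t$ at which $s=t+h$, or $[\ell]_s-[\ell]_t=mh$, or the sum of the two
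variations on $[t,s]$ equals $\epsilon h$. Then
$\pi_h=\Pp(\Omega_m\cap\{\tau<t+h\})\to0$ as $h\downarrow0$.

On $[t,\tau]$, the variations of $R$ and $R'$ are at most $(m+1)h$. By Step~1
and Doob's inequality, the maximal increments of $M,M',u,n$ on this interval
have $L^2(\Omega)$ norm at most $C_m\sqrt h$. The stochastic integrals in the
integration by parts formula therefore have mean zero, and
\begin{align*}
 \E\rho(\ell_t,\ell_\tau)
 &=\E\int_t^\tau\bigl(\pair{u_s-u_t}{dR'_s}+\pair{n_s-n_t}{dR_s}\bigr)
 \leq\E\int_t^\tau Y_s\,ds+C_m(\epsilon h^{3/2}+h^2),\\
 Y_s&=\pair{M_{s\wedge\tau}-M_t}{\dot R'_t}
      +\pair{M'_{s\wedge\tau}-M'_t}{\dot R_t}.
\end{align*}
The process $Y$ is a centered martingale that vanishes outside $\Omega_m$.
Hence $\E\int_t^{t+h}Y_s\,ds=0$, and
\[
 \E\int_t^\tau Y_s\,ds=-\E[(t+h-\tau)Y_\tau]\leq C_mh^{3/2}\sqrt{\pi_h}.
\]
For $\eta>0$, Markov's inequality now gives
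$\limsup_{h\downarrow0}\Pp(\Omega_m\cap\{\rho(\ell_t,\ell_{t+h})>\eta h^{3/2}\})
\leq C_m\epsilon/\eta$. Let $\epsilon\to0$ and then $m\to\infty$.

\emph{Step 3.} On $\{x_t\in O\}$, Taylor's formula shows that the left-hand
side of \eqref{eq:trap}, evaluated at $(\ell_t,\ell_{t+h})$, equals
\[
 \tfrac16D^3\En(x_t)[x_{t+h}-x_t]^3+o(\norm{x_{t+h}-x_t}^3).
\]
By Lemma~\ref{lem:trap}, Step~2 and \eqref{eq:freeze}, the variable
$1_O(x_t)D^3\En(x_t)[\zeta_{t,h}]^3$ tends to zero in $dt\otimes\Pp$-measure.
Its law does not depend on $h$, so it vanishes almost everywhere. The
conditional law of $\zeta_{t,h}$ has the closure of the range of $\sigma_t$ as
its support, and the theorem follows by continuity in $\zeta$.
\end{proof}

\begin{remark}
Polyhedricity cannot be dropped. Outside the unit disc of $\R^2$, the
projection onto the disc is smooth, while $e(\ell)=\abs\ell-\frac12$ has a
nonzero third derivative.
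\end{remark}

\subsection{The lower bound for a scalar state}

In the rest of this section $X=\R$, $\Lambda a=a\xi$ with $\xi\in V$, and the
state is denoted by $y$. In \eqref{eq:system} this is the case when the
temperature stays proportional to one eigenfunction. We write $k(a,a')$ for
$k(a\xi+\lambda,a'\xi+\lambda)$, and likewise for $\rho$. By
Theorem~\ref{thm:MH}, the right derivative $U'$ exists everywhere, and the
right derivative of $\En'=\pair\xi U$ is
\begin{equation}\label{eq:c}
 c(a)=\pair\xi{U'(a)}=\norm{U'(a)}^2 .
\end{equation}
We call $c$ the \emph{incremental compliance}. Let $S$ be the set of points at
which $c'$ exists and is nonzero.

\begin{lemma}\label{lem:key}
Inequality \eqref{eq:key} holds on every interval $I=[a_1,a_2]$.
\end{lemma}

\begin{proof}
Integration by parts shows that $\int_I(2a-a_1-a_2)c(a)\,da$ is the left-hand
side of \eqref{eq:trap} for the loads at $a_1$ and $a_2$. By \eqref{eq:c},
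\[
 \rho(a_1,a_2)=\Bigl\langle\int_IU',\ \abs I\xi-\int_IU'\Bigr\rangle
 =\abs I\int_I\norm{U'}^2-\Bigl\|\int_IU'\Bigr\|^2
 =\abs I\int_I\norm{U'-U'_I}^2 .
\]
Now apply Lemma~\ref{lem:trap}.
\end{proof}

The next lemma bounds the second differences
$J_r(a)=r^{-1}(U(a+r)+U(a-r)-2U(a))$ in terms of the variation of a remainder.

\begin{lemma}\label{lem:walk}
Let $u=M+R$ be a decomposition and $p\geq1$. Let $\tau\leq T$ be a stopping
time such that $\abs y$, $\int\abs b\,ds$, $\norm{M-M_0}$ and $\Var_p(R)$ are
bounded by a constant on $[0,\tau]$. Then $\bar L(a)=\E L^a_\tau$ is bounded
and right-continuous, and it is continuous if $\sigma\neq0$ almost everywhere.
Moreover, there is $C$ such that
\begin{equation}\label{eq:walk}
 \sum_{a\in\mathcal G}\bar L(a)^p\norm{J_r(a)}^p\leq Cr^{1-p}
\end{equation}
for every $r\in(0,1]$ and every translate $\mathcal G$ of $r\mathbb Z$.
\end{lemma}

\begin{proof}
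Tanaka's formula gives
$\frac12\bar L(a)=\E(y_\tau-a)^+-(y_0-a)^+-\E\int_0^\tau1_{\{y>a\}}b\,ds$.
If $\sigma\neq0$ almost everywhere, then $y$ spends no time at any fixed
level. This proves the assertions on $\bar L$.

Let $\tau_0$ be the hitting time of $\mathcal G$, and let $\tau_{j+1}$ be the
first time after $\tau_j$ at which $\abs{y-y_{\tau_j}}=r$, all truncated at
$\tau$. On $A_j=\{\tau_j<\tau\}$ put
\[
 a_j=y_{\tau_j}\in\mathcal G,\qquad
 l_j=\E\bigl[L^{a_j}_{\tau_{j+1}}-L^{a_j}_{\tau_j}\bigm|\F_{\tau_j}\bigr].
\]
Let $U_r$ be the piecewise affine interpolant of $U$ on $\mathcal G$. Its
slope jumps by $J_r(a)$ at $a\in\mathcal G$. Apply Tanaka's formula to
$U_r(y)$ on $[\tau_j,\tau_{j+1}]$ and take conditional expectations. On $A_j$
we obtain $\frac12l_jJ_r(a_j)=\E[Z_j\mid\F_{\tau_j}]$, where
\[
 Z_j=R_{\tau_{j+1}}-R_{\tau_j}-\int_{\tau_j}^{\tau_{j+1}}(U_r)'_-(y)b\,ds
 +(U_r-U)(y_{\tau_{j+1}}).
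\]
The last term has norm at most $r\norm\xi$, and it vanishes except at the
final step. Hence $\sum_j1_{A_j}\norm{Z_j}^p\leq C$, and Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
 \E\sum_j1_{A_j}l_j^p\norm{J_r(a_j)}^p\leq C .
\end{equation}

Let $N_a$ be the number of $j$ with $\tau_j<\tau$ and $a_j=a$. Summing
Tanaka's formula for $\abs{y-a}$ over these steps gives
$r(N_a-1)\leq\int_0^\tau H\,dy+L^a_\tau$, with $H$ predictable and
$\abs H\leq1$. Thus $\E N_a\leq C/r$. By H\"older's inequality,
\[
 \bar L(a)^p=\Bigl(\E\sum_j1_{A_j\cap\{a_j=a\}}l_j\Bigr)^p
 \leq(C/r)^{p-1}\,\E\sum_j1_{A_j\cap\{a_j=a\}}l_j^p .
\]
Multiplying by $\norm{J_r(a)}^p$, summing over $a$, and using
\eqref{eq:jensen} proves \eqref{eq:walk}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $X=\R$.
\begin{enumerate}[label=(\roman*)]
\item For every decomposition $u=M+R$ and every $1\leq p<4/3$,
\[
 \Var_p(R;[0,T])=\infty\quad\text{almost surely on }
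 \Bigl\{\int_0^T1_S(y)\,d[y]>0\Bigr\}.
\]
\item Suppose that $u$ is a semimartingale and $\sigma\neq0$ almost
everywhere. Then every $a_0$ with $\Pp(L^{a_0}_T>0)>0$ has a neighborhood on
which the distributional derivative of $c$ is a purely atomic measure, whose
masses $\mu_j$ satisfy $\sum_j\abs{\mu_j}^{1/2}<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an integer $m>\abs{y_0}$, let $\tau^m$ be the infimum of the times at
which one of the four quantities in Lemma~\ref{lem:walk} exceeds $m$,
truncated at $T$. These quantities are adapted and left-continuous, so the
lemma applies to $\tau^m$. On $\{\Var_p(R;[0,T])<\infty\}$ we have $\tau^m=T$
for large $m$.

(i) By the occupation formula it suffices to show that $\int_S\bar L=0$ for
each $m$. Suppose otherwise. Then $\bar L$ is positive at a density point of
$S$. By right-continuity, there is a compact interval $I_0$ of length at most
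one with $\inf_{I_0}\bar L>0$ and $\abs{I_0\cap S}>0$.

Below, $I$ and $I'$ range over the dyadic subintervals of $I_0$. Let $J(I')$
be the mean of $U'$ on the right half of $I'$ minus its mean on the left half.
This is $J_{\abs{I'}/2}$ evaluated at the midpoint of $I'$. The Haar expansion
and \eqref{eq:walk} give, respectively,
\[
 \int_I\norm{U'-U'_I}^2=\frac14\sum_{I'\subset I}\abs{I'}\,\norm{J(I')}^2,
 \qquad
 \sum_{\abs{I'}=l}\norm{J(I')}^p\leq Cl^{1-p}.
\]
Since $p/2<1$, it follows that
\[
 \sum_{\abs I=l}\Bigl(\int_I\norm{U'-U'_I}^2\Bigr)^{p/2}
 \leq C\sum_{j\geq0}(2^{-j}l)^{1-p/2}\leq Cl^{1-p/2}.
\]
Let $\Theta_l$ be the function that equals $l^{-3}$ times the left-hand side
of \eqref{eq:key} on each $I$ of length $l$. By Lemma~\ref{lem:key},
\[
 \int_{I_0}\Theta_l^{p/2}\,da\leq Cl^{1-p}\,l^{1-p/2}=Cl^{2-3p/2}
 \longrightarrow0 .
\]
But $\Theta_l\to\abs{c'}/6>0$ almost everywhere on $I_0\cap S$. This
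contradicts Fatou's lemma.

(ii) Take $p=1$ and a decomposition with $R$ of finite variation. For large
$m$, the continuous function $\bar L$ is bounded below by a positive constant
on an interval $I_0$ around $a_0$. By \eqref{eq:walk}, the dyadic averages of
$U'$ have uniformly bounded variation on $I_0$. Hence $U'$ agrees there almost
everywhere with a function of bounded variation. Let $\varsigma$ be its
variation measure. By \eqref{eq:c}, the distributional derivative $Dc$ is a
finite measure in the interior of $I_0$. Integrating by parts in
\eqref{eq:key}, we find
\[
 \Bigl|\frac6{l^3}\int_{[a,a+l]}(a'-a)(a+l-a')\,Dc(da')\Bigr|
 \leq\frac6l\,\varsigma([a,a+l])^2 .
\]
As a function of $a$, the expression inside the absolute value is a
mollification of $Dc$. Test it against a continuous $\phi$ with compact
support in the interior of $I_0$, and let $l\downarrow0$. Fubini's theorem and
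dominated convergence give
\[
 \Bigl|\int\phi\,dDc\Bigr|\leq6\int\abs{\phi(a)}\,\varsigma(\{a\})\,\varsigma(da).
\]
Thus $Dc$ is carried by the atoms of $\varsigma$, and
$\abs{Dc(\{a\})}\leq6\,\varsigma(\{a\})^2$. Since $\varsigma$ is finite, the
square roots are summable.
\end{proof}

\subsection{Advancing contact and the exact variation}

\begin{definition}
The contact is \emph{advancing} on an interval $I$ if $k(a,a')=0$ for all
$a\leq a'$ in $I$.
\end{definition}

In \eqref{eq:system}, $k(a,a')$ is the integral of the gap at load $a'$
against the pressure at load $a$. The condition thus says that points under
pressure remain in contact when the load increases. The following theorem
shows that both parts of Theorem~\ref{thm:lower} are sharp.

\begin{theorem}\label{thm:exact}
Let the contact be advancing on a bounded open interval $I\ni y_0$. Let
$dy=b\,dt+\sigma\,d\beta$ be as in Lemma~\ref{lem:local}, let $\tau$ be its
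exit time from $I$ truncated at $T$, and assume that $\sigma\neq0$ on
$[0,\tau)$. Put $R_t=u_t-u_0-\int_0^tU'(y)\sigma\,d\beta$. Then $\mu=-Dc$ is a
finite nonnegative measure on $I$, and there is a linear isometry
$\mathcal I:L^2(\mu)\to V$ such that
\begin{equation}\label{eq:rep}
 R_t=\int_0^tU'(y)b\,ds+\tfrac12\mathcal IL_t,\qquad t\leq\tau .
\end{equation}
Moreover, the following hold on $[0,\tau]$.
\begin{enumerate}[label=(\roman*)]
\item For every $v\in V$, $\pair vu$ is a real semimartingale. If $\mu$ is
purely atomic and its masses have summable square roots, then $u$ is a
semimartingale.
\item If $c|_I$ extends to a $C^1$ function on $\overline I$, then $R$ has
finite $p$-variation for every $p>4/3$, and
\begin{equation}\label{eq:exact}
 \sum_{(j+1)h\leq t}\norm{R_{(j+1)h}-R_{jh}}^{4/3}\longrightarrow
 2^{-4/3}\gamma_*\int_0^t\abs{c'(y_s)}^{2/3}\sigma_s^2\,ds
\end{equation}
in probability as $h\downarrow0$, uniformly in $t\leq\tau$.
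\end{enumerate}
\end{theorem}

\begin{proof}
Let $a<a'$ lie in $I$. Differentiating $k(a,a')=0$ from the right, first in
$a'$ and then in $a$, gives $\pair{\xi-U'(a)}{U'(a')}=0$. With \eqref{eq:c},
this yields
\[
 \pair{U'(a)}{U'(a')}=c(a'),\qquad
 \norm{U'(a')-U'(a)}^2=c(a)-c(a')\qquad(a\leq a').
\]
Thus the bounded function $c$ is nonincreasing, and the increments of $U'$
over disjoint intervals are orthogonal. Also, $U'$ has one-sided limits, so as
a right derivative it is right-continuous. The rule
$\mathcal I1_{(a,a']}=U'(a')-U'(a)$ therefore extends to a linear isometry on
$L^2(\mu)$.

For $v\in V$, the second derivative of $\pair vU$ on $I$ is the finite measure
$(\mathcal I^*v)\mu$. Apply the It\^o--Tanaka formula to this function. Left
and right derivatives may be interchanged, because $y$ spends no time in a
countable set before $\tau$. This proves the first claim in (i), and letting
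$v$ run through a countable dense set proves \eqref{eq:rep}. If $\mu$ is
atomic with masses $\mu_j$ at points $a_j$, the variation of $\mathcal IL$ is
at most $\sum_j\mu_j^{1/2}L^{a_j}_\tau$. As $a\mapsto L^a_\tau$ is bounded,
the rest of (i) follows.

For (ii), apply Lemma~\ref{lem:local} with a bounded uniformly continuous
extension $w$ of $\abs{c'}$. The first term in \eqref{eq:rep} is Lipschitz in
$t$. By Minkowski's inequality it does not affect the limit.
\end{proof}

\section{An application to a stochastic Hertz contact problem}\label{sec:hertz}

We now construct an instance of \eqref{eq:system} in which the preceding
hypotheses hold and all data are smooth. It describes a block that is pressed
against a curved foundation by its own thermal expansion.

\subsection{Geometry and the boundary compliance}

Let $D=(-2,2)\times(0,1)$, clamped along its upper edge. Take $\mathbb C$
constant and isotropic, $\alpha_T=1$, $\lambda=0$, and homogeneous Dirichlet
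conditions for the temperature. Identify $\Gamma_0=[-1,1]$ with a part of the
lower edge, where $\nu=(0,-1)$. We choose $\Gamma_C\subset\Gamma_0$ below, so
Proposition~\ref{prop:poly} applies. For $q\in L^{3/2}(\Gamma_0)$, define
$n_q\in V$ by $\pair{n_q}v=\int qv_\nu\,ds$, and put $Gq=(n_q)_\nu$.

We use two classical facts. The first is regularity up to a flat boundary for
the traction problem of linear elasticity \cite[Chapter~4]{Mc}. It implies
that $x\mapsto(\Lambda x)_\nu$ is bounded from $X=H^{10}(D)$ to
$C^8(\Gamma_0)$ and maps smooth functions to smooth functions. The second is
Flamant's displacement $\mathsf F$ of a half-plane under a normal point force
at the origin \cite[Section~2.2]{Jo}. It is smooth away from the origin. Up to
an additive constant, its normal trace is a positive multiple of
$-\log\abs s$, and its divergence is a nonzero multiple of $z_2/\abs z^2$. We
scale $\mathbb C$ so that the first multiple equals one.

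\begin{lemma}\label{lem:green}
There is $H\in C^\infty(\Gamma_0\times\Gamma_0)$ such that
\[
 Gq(s)=\int\bigl(-\log\abs{s-s'}+H(s,s')\bigr)q(s')\,ds'.
\]
There is also a Dirichlet eigenfunction $\psi$ of $\Delta$ for which
$w=(\Lambda\psi)_\nu$ does not vanish identically on $\Gamma_0$.
\end{lemma}

\begin{proof}
Let $\chi_0$ be a smooth cutoff that equals one near $\Gamma_0$ and vanishes
near the other three edges. Then
\[
 n_q=\int q(s')\bigl[\chi_0\,\mathsf F(\cdot-(s',0))+\mathsf r_{s'}\bigr]ds',
\]
where $\mathsf r_{s'}\in V$ cancels the forces created by the cutoff. These
forces are smooth, depend smoothly on $s'$, and vanish near $\Gamma_0$. By
boundary regularity, $\mathsf r_{s'}(z)$ is jointly smooth for $z$ near
$\Gamma_0$. Taking normal traces gives the formula for $G$.

If $(\Lambda\psi)_\nu=0$ on $\Gamma_0$ for every eigenfunction, then
$\int_D\psi\diver n_q\,dz=\pair{\Lambda\psi}{n_q}=0$ for all $\psi$. Hence
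$\diver n_q=0$ for all $q$. Letting $q$ concentrate at the origin shows that
$\diver\mathsf F=-\diver\mathsf r_0$ nearby. This is impossible, since only
the right-hand side is bounded.
\end{proof}

After a change of sign of $\psi$ and a shift of the coordinate $s$, we may
choose $\Gamma_C=[-s_1,s_1]$ so that $w>0$ on $\Gamma_C$. For $\ell\in V$, call
$\delta=\ell_\nu-g_c$ the interference. If $q$ is supported in $\Gamma_C$ and
\begin{equation}\label{eq:compl}
 q\geq0,\qquad Gq\geq\delta,\qquad q\,(Gq-\delta)=0\quad\text{on }\Gamma_C,
\end{equation}
then $\ell-n_q\in K$ and
$\pair{n_q}{v-(\ell-n_q)}=\int q(v_\nu-g_c)\,ds\leq0$ for all $v\in K$. Hence
$N\ell=n_q$. For two such loads,
\begin{equation}\label{eq:kq}
 e(\ell)=\tfrac12\norm\ell^2-\tfrac12\int q\delta\,ds,\qquad
 k(\ell,\tilde\ell)=\int q\,(G\tilde q-\tilde\delta)\,ds .
\end{equation}

\subsection{The contact interval and verification of the hypotheses}

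We perturb the Hertz pressure by the usual Chebyshev substitution for
logarithmic potentials. Write $Hq=\int H(\cdot,s')q(s')\,ds'$. For a small
$r_0\in(0,s_1)$, put
\[
 q_0(s)=\frac{\sqrt{(r_0^2-s^2)^+}}{\pi r_0^2},\qquad
 \delta_0(s)=\frac12\log\frac2{r_0}+\frac14-\frac{s^2}{2r_0^2}+Hq_0(s).
\]
Choose $y_0$ so large that $y_0w>\delta_0$ on $\Gamma_C$, and set
\begin{equation}\label{eq:data}
 g_c=y_0w-\delta_0\in C^\infty(\Gamma_C),\qquad x_0=y_0\psi .
\end{equation}
The interference at $x_0$ is then $\delta_0$.

Let $\Hs^j$ be the space of even $2\pi$-periodic functions of Sobolev class
$H^j$, and let $\Hs^3_0=\{\phi\in\Hs^3:\phi(0)=\phi(\pi)=0\}$. Elements of
$\Hs^3_0$ are of class $C^{2,1/2}$ and satisfy
$\abs\phi\leq C\norm\phi_{\Hs^3}\sin^2\theta$. Let $q[m,r,\phi]$ be the density
of the image of $\pi^{-1}\phi(\theta)\,d\theta$ on $[0,\pi]$ under
$s=m+r\cos\theta$. It equals $\phi(\theta)/(\pi r\sin\theta)$, and
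$q_0=q[0,r_0,\sin^2]$.

\begin{proposition}\label{prop:hertz}
If $r_0$ is small enough, there is a ball $O\subset X$ centered at $x_0$ with
the following properties.
\begin{enumerate}[label=(\roman*)]
\item There is a $C^3$ map $(m,r,\phi):O\to\R^2\times\Hs^3_0$ with bounded
derivatives such that $\phi\geq\frac12\sin^2$, the contact set is $[m-r,m+r]$,
and $N\Lambda x=n_{q[m,r,\phi]}$. Moreover, $\En\in C^3(O)$.
\item On the line $x=a\psi$, the contact is advancing near $a=y_0$ and
$c'(y_0)<0$. The right endpoint $s_+=m+r$ satisfies $Ds_+(x_0)\psi>0$.
\item $U:O\to V$ is continuously differentiable, and
$\norm{DU(x)-DU(x')}\leq C\norm{x-x'}^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Define $\T_{m,r}\phi(\theta)=(Gq[m,r,\phi])(m+r\cos\theta)$. Write
$\phi=\sum_{j\geq0}\phi_j\cos j\theta$. The expansion
$-\log\abs{\cos\theta-\cos\theta'}=\log2+\sum_{j\geq1}\frac2j\cos j\theta\cos j\theta'$
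gives
\begin{equation}\label{eq:T}
 \T_{m,r}\phi=\phi_0\log\frac2r+\sum_{j\geq1}\frac{\phi_j}j\cos j\theta
 +\frac1\pi\int_0^\pi H(m+r\cos\theta,m+r\cos\theta')\phi(\theta')\,d\theta'.
\end{equation}
Thus $\T_{m,r}\in\mathcal L(\Hs^3,\Hs^4)$ depends smoothly on $(m,r)$.
Replacing $H$ by $H(0,0)$ changes $\T_{0,r}$ by $O(r)$ and leaves a diagonal
operator whose inverse stays bounded as $r\downarrow0$. For small $r_0$, the
operator $\T=\T_{0,r_0}$ is therefore invertible, and
\begin{equation}\label{eq:eta}
 \eta:=\T^{-1}[w(r_0\cos\cdot)]=\frac{w(0)}{\log(2/r_0)+H(0,0)}+O(r_0)>0 .
\end{equation}

The map $(m,r,\phi,\delta)\mapsto\T_{m,r}\phi-\delta(m+r\cos\cdot)$ is $C^3$
from a neighborhood of $(0,r_0,\sin^2,\delta_0)$ in
$\R^2\times\Hs^3_0\times C^8(\Gamma_C)$ to $\Hs^4$. By \eqref{eq:T}, it
vanishes at that point. Its partial derivative there in $(m,r,\phi)$ is
\begin{equation}\label{eq:lin}
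 (\dot m,\dot r,\dot\phi)\longmapsto
 \T\bigl(\dot\phi+r_0^{-1}(\dot m\cos\theta+\dot r\cos2\theta)\bigr).
\end{equation}
To check this, vary $(m,r)$. The terms without $H$ contribute
\[
 -\frac{\dot r}{2r_0}+\frac{\cos\theta\,(\dot m+\dot r\cos\theta)}{r_0}
 =\frac1{r_0}\Bigl(\dot m\cos\theta+\frac{\dot r}2\cos2\theta\Bigr).
\]
The remaining term is $H(q[m,r,\sin^2]-q_0)$ evaluated at $m+r\cos\theta$.
With $h=H(r_0\cos\theta,\cdot)$, an integration by parts shows that it
contributes
\[
 \frac1\pi\int_0^\pi h'(r_0\cos\theta')(\dot m+\dot r\cos\theta')
 \sin^2\theta'\,d\theta'
 =\frac1{\pi r_0}\int_0^\pi h(r_0\cos\theta')
 (\dot m\cos\theta'+\dot r\cos2\theta')\,d\theta'.
\]
This proves \eqref{eq:lin}. The argument of $\T$ in \eqref{eq:lin} takes the
values $(\dot r\pm\dot m)/r_0$ at $0$ and $\pi$, so \eqref{eq:lin} is an
isomorphism onto $\Hs^4$. The implicit function theorem gives $(m,r,\phi)$ as
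a $C^3$ function of $\delta=(\Lambda x)_\nu-g_c$, such that
$q=q[m,r,\phi]$ satisfies $Gq=\delta$ on $[m-r,m+r]$.

On a small ball $O$, the derivatives are bounded and
$\phi\geq\frac12\sin^2$. Also $(Hq-\delta)''>0$ on $\Gamma_C$, since this
function equals $r_0^{-2}$ at $x_0$. The density $q$ is nonnegative and
H\"older continuous on $\R$, so $Gq$ is $C^1$. The logarithmic potential of
$q$ is convex on each side of $[m-r,m+r]$. Hence $Gq-\delta$ is strictly
convex on each side and vanishes to first order at the endpoints. It is
therefore positive outside $[m-r,m+r]$. This verifies \eqref{eq:compl}. By
\eqref{eq:kq},
\[
 \En(x)=\frac12\norm{\Lambda x}^2
 -\frac1{2\pi}\int_0^\pi\phi(\theta)\,\delta(m+r\cos\theta)\,d\theta,
\]
which is a $C^3$ function on $O$.

(ii) Differentiate in the direction $\psi$ at $x_0$. By \eqref{eq:lin} and
\eqref{eq:eta}, $\dot r+\dot m=r_0\eta(0)>0$ and
$\dot r-\dot m=r_0\eta(\pi)>0$. The contact interval thus increases with $a$
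near $y_0$, and the contact is advancing by \eqref{eq:kq}. For $s>r_0$,
\[
 (Gq_0-\delta_0)'(s)=\frac s{r_0^2}-\int\frac{q_0(s')}{s-s'}\,ds'
 =\frac{\sqrt{s^2-r_0^2}}{r_0^2}.
\]
For $a$ slightly larger than $y_0$, formula \eqref{eq:kq} therefore gives
\[
 k(a,y_0)\geq c_1\int_{r_0}^{s_+}(s_+-s)^{1/2}(s-r_0)^{3/2}ds
 \geq c_1(a-y_0)^3 .
\]
By \eqref{eq:trap}, $-k(a,y_0)=\frac16c'(y_0)(a-y_0)^3+o((a-y_0)^3)$. Hence
$c'(y_0)<0$.

(iii) For an interval $I=[m-r,m+r]$, let $\Pi_I$ be the orthogonal projection
onto $V_I=\{v\in V:v_\nu=0\text{ on }I\}$. If $I$ is the contact set at
$x\in O$, then $\mathcal C_{\Lambda x}=V_I$. Indeed, a critical field has
$v_\nu\leq0$ on $I$ and $\int qv_\nu=0$, so it lies in $V_I$. Conversely,
bounded fields whose normal trace vanishes near $I$ are critical. They are
dense in $V_I$, by truncation and because the two endpoints have zero
$H^1$-capacity in the plane. Theorem~\ref{thm:MH} shows that $U$ has the
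G\^ateaux derivative $\Pi_I\Lambda$ at $x$.

Let $I$ be any interval close to $[-r_0,r_0]$, let $\zeta\in X$, and put
$w_\zeta=(\Lambda\zeta)_\nu(m+r\cos\cdot)$. The density
$\tilde q=q[m,r,\T_{m,r}^{-1}w_\zeta]$ belongs to $L^{3/2}$, and it satisfies
$n_{\tilde q}\perp V_I$ and $\Lambda\zeta-n_{\tilde q}\in V_I$. Consequently,
\[
 \norm{\Pi_I\Lambda\zeta}^2=\norm{\Lambda\zeta}^2
 -\frac1\pi\int_0^\pi w_\zeta\,\T_{m,r}^{-1}w_\zeta\,d\theta .
\]
This expression is Lipschitz in $(m,r)$ with constant $C\norm\zeta^2$. For
$I\subset I'$ we have
$\norm{(\Pi_I-\Pi_{I'})\Lambda\zeta}^2
=\norm{\Pi_I\Lambda\zeta}^2-\norm{\Pi_{I'}\Lambda\zeta}^2$.
Comparing the contact intervals at $x$ and $x'$ with their union proves the
H\"older estimate, after shrinking $O$. In particular, the G\^ateaux
derivative is continuous, so $U$ is $C^1$.
\end{proof}

\subsection{The variation threshold of the displacement}

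\begin{theorem}\label{thm:hertz}
Let the data be given by \eqref{eq:data}, with $r_0$ as in
Proposition~\ref{prop:hertz}. Let $x$ be an It\^o process in $H^{10}(D)$
starting at $x_0$, whose coefficients $b,\sigma$ are continuous and have
deterministic initial values. Assume that $\psi$ lies in the closure of the
range of the initial diffusion coefficient $\sigma_0$. Then there is an almost
surely positive stopping time $\tau$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item There is a decomposition $u=M+R$ on $[0,\tau]$ in which $R$ almost
surely has finite $p$-variation for every $p>4/3$.
\item In every decomposition on $[0,\tau]$, the remainder almost surely has
infinite $p$-variation for every $p<4/3$ on every subinterval of positive
length. In particular, $u$ is not a semimartingale.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:hertz}(ii), $Ds_+(x_0)\sigma_0\neq0$. Choose
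$\tau\in(0,T]$ so that, on $[0,\tau]$, the state remains in $O$, the
coefficients are bounded, and $\norm{Ds_+(x_t)\sigma_t}\geq c_1$. Stop all
processes at $\tau$.

(i) Put $M=u_0+\int DU(x)\sigma\,dW$ and $R=u-M$. Then
\begin{align*}
 R_t-R_s={}&U(x_t)-U(x_s)-DU(x_s)(x_t-x_s)+DU(x_s)\int_s^tb\,dt'\\
 &-\int_s^t\bigl(DU(x_{t'})-DU(x_s)\bigr)\sigma\,dW .
\end{align*}
By Proposition~\ref{prop:hertz}(iii) and the Burkholder--Davis--Gundy
inequality, this has norm at most $C_j\abs{t-s}^{3/4}$ in each
$L^j(\Omega;V)$. Kolmogorov's criterion shows that $R$ is H\"older continuous
of every order below $3/4$, which proves (i).

(ii) We test against fields concentrated near the edge of the contact zone.
Fix a nonzero smooth $\chi\geq0$ supported in $[-3,-2]$, and a smooth
compactly supported $\chi_1$ with $\chi_1(0)=1$. For small $\epsilon>0$ and
$s_0$ in the interior of $\Gamma_C$, put
$v(z)=\chi((z_1-s_0)/\epsilon)\chi_1(z_2/\epsilon)\nu$. The Dirichlet integral
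is scale invariant in the plane, so $\norm v\leq C$. The function
\[
 F(x)=\pair{N\Lambda x}v=\frac1\pi\int_0^\pi\phi(\theta)\,
 \chi\Bigl(\frac{s_+-r(1-\cos\theta)-s_0}\epsilon\Bigr)d\theta
\]
is $C^3$ on $O$.

Suppose that $\abs{s_+(x)-s_0}\leq\epsilon$. Only angles with
$\epsilon\leq r(1-\cos\theta)\leq4\epsilon$ contribute. They fill an interval
of length $O(\epsilon^{1/2})$. On it, $\phi$ and its first two derivatives
with respect to $x$ are $O(\epsilon)$, since they are bounded in $\Hs^3_0$.
It follows that $DF=O(\epsilon^{1/2})$ and
\[
 D^2F=\Bigl(\epsilon^{-2}\int q(s)\,
 \chi''\Bigl(\frac{s-s_0}\epsilon\Bigr)ds\Bigr)Ds_+\otimes Ds_+
 +O(\epsilon^{1/2}).
\]
We have $\phi(\theta)=\frac12\phi''(0)\theta^2+O(\theta^{5/2})$ with
$\phi''(0)\geq1$. Hence $q(s)=\varkappa(x)\sqrt{s_+-s}\,(1+o(1))$ as
$s\uparrow s_+$, uniformly on $O$, where $c_1\leq\varkappa\leq C$. After two
integrations by parts, the coefficient of $Ds_+\otimes Ds_+$ becomes
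\[
 -\frac{\varkappa(x)}4\int(s_+-s)^{-3/2}
 \chi\Bigl(\frac{s-s_0}\epsilon\Bigr)ds+o(\epsilon^{-1/2})
 \leq-c_1\epsilon^{-1/2}.
\]

Apply It\^o's formula to $\pair uv=\pair{\Lambda x}v-F(x)$, simultaneously for
all rational $\epsilon$ and $s_0$. Its martingale part is $\pair Mv$. If
$\epsilon$ is small and $\abs{s_+(x)-s_0}\leq\epsilon$ throughout
$[t,t+h]\subset[0,\tau]$, we obtain
\[
 C\norm{R_{t+h}-R_t}\geq\pair{R_{t+h}-R_t}v\geq h(c_1\epsilon^{-1/2}-C).
\]
The path $s_+(x_t)$ is H\"older continuous of every order below $1/2$. Given
$0<\alpha<1/2$, we may thus take $\epsilon\in[h^\alpha,2h^\alpha]$ for all
sufficiently small $h$ and all $t$. This gives
$\norm{R_{t+h}-R_t}\geq c_1h^{1-\alpha/2}$. So $R$ has infinite $p$-variation
on every subinterval when $p(1-\alpha/2)<1$. Letting $\alpha\uparrow1/2$
covers all $p<4/3$.

Finally, let $u=\widetilde M+\widetilde R$ be another decomposition. On an
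interval where $\widetilde R$ has finite $p$-variation with $p<4/3$, the local
martingale $M-\widetilde M=\widetilde R-R$ has finite $3/2$-variation and is
therefore constant. Then $R$ has finite $p$-variation there as well, which has
just been excluded.
\end{proof}

The temperature in \eqref{eq:system} has the regularity required in
Theorem~\ref{thm:hertz} if, for example, $f$ and $g$ are deterministic,
independent of time, and continuous affine maps into $D(\Delta^6)$ and into
the Hilbert--Schmidt operators with values in $D(\Delta^6)$, respectively. The
mild solution is then continuous in $D(\Delta^6)$, and it is an It\^o process
in $D(\Delta^5)\subset H^{10}(D)$. With a single mode we also obtain the exact
variation.

\begin{corollary}\label{cor:hertz}
With the same data, let $W$ be a real Brownian motion, let $v_1,v_2\in V$, and
take
\[
 f(t,x,u)=\pair u{v_1}\psi,\qquad
 g(t,x,u)=\bigl(1+\pair{u-U(x_0)}{v_2}\bigr)\psi
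\]
in \eqref{eq:system}. Then $x_t=y_t\psi$ for a real diffusion $y$. Up to a
positive stopping time, $\pair vu$ is a semimartingale for every $v\in V$,
whereas $u$ is not. Moreover, \eqref{eq:exact} holds up to that time, with a
strictly positive limit for $t>0$.
\end{corollary}

\begin{proof}
The substitution $x=y\psi$ gives a scalar equation with Lipschitz
coefficients, whose diffusion coefficient equals one at $y_0$. By uniqueness,
its solution yields the mild solution. Choose an interval $I\ni y_0$ so that
the diffusion coefficient is positive, the contact is advancing, and $c'<0$ on
$\overline I$. This is possible by Proposition~\ref{prop:hertz}. Now apply
Theorems~\ref{thm:lower}(i) and~\ref{thm:exact}.
\end{proof}

\section{Conclusions}\label{sec:end}

The existence theorem of \cite{SZH} cannot be strengthened to give a
semimartingale displacement, even with constant material coefficients, a
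smooth gap, smooth additive noise and no friction. In the Hertz problem of
Section~\ref{sec:hertz}, the displacement is, up to a positive stopping time,
a martingale plus a remainder with variation threshold $4/3$. Since
$\frac12+\frac34>1$, continuous adapted integrands with Brownian H\"older
regularity can still be integrated against $du$ there, as the sum of an It\^o
integral and a Young integral.

Several questions remain open. For general geometry and a state of higher
dimension, Theorem~\ref{thm:general} excludes the semimartingale property but
does not give the exponent $4/3$. We have no matching upper bound beyond
advancing contact and the Hertz problem. Friction and nonconvex contact laws
are not treated, since our proofs rely on the orthogonality relation
\eqref{eq:orth}.

\end{document}
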